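\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Reg}{\overline{Reg}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kl}{\mathrm{kl}}

\title{The Exact Leading Term of the Regret in Adversarial Bandits\\ with a Self-Bounding Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the leading term of the optimal regret, constant included, for $K$-armed adversarial bandits with a $(\Delta,C,T)$ self-bounding constraint. Let $S=\sum_{i\neq i^*}\frac1{\Delta_i}$ and $U=\sum_{i\neq i^*}\frac1{\Delta_i}\log_+\frac{T\Delta_i}{S+C}$, where $\log_+x=\max(1,\log x)$. We give an anytime algorithm without tuning parameters whose pseudo-regret is $\Ocal(\sqrt{KT})$ against every adversary and $\Ocal(U+\sqrt{CU})$ under the constraint. If $U/S\to\infty$, and either $C/U\to\infty$ or the gaps tend to zero, its pseudo-regret is at most
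\[
(1+o(1))\lr{\frac U4+\sqrt{\frac{U^2}{16}+\frac{CU}2}}.
\]
We prove a matching lower bound for all algorithms whose stochastic regret is of the same order as ours. For fixed gaps and $\log T\ll C\ll T$ the optimal regret is therefore $(1+o(1))\sqrt{\frac12CS\log(T/C)}$. The result improves the leading terms of Masoudian and Seldin (2021) by a factor of $2$ for small $C$ and $\sqrt2$ for large $C$. For uneven gaps it can gain further factors of order $\log K$ and $\sqrt{\log K}$, and we obtain these further gains for Tsallis-INF as well.
\end{abstract}

\section{Introduction}

A best-of-both-worlds bandit algorithm has logarithmic regret when the losses are stochastic and regret of order $\sqrt{KT}$ when they are adversarial, without being told which case it faces. The problem was posed by \citet{BS12}, and \citet{ZS21} showed that Tsallis-INF attains both rates. Their analysis, which builds on \citet{WL18}, covers the \emph{adversarial regime with a $(\Delta,C,T)$ self-bounding constraint}. In this regime each pull of arm $i$ contributes at least $\Delta_i$ to the regret, up to a total slack of $C$. Stochastic bandits and stochastically constrained adversaries have $C=0$. For stochastic bandits with adversarial corruptions \citep{LMP18,GKT19}, $C$ is proportional to the amount of corruption.

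To our knowledge, the sharpest bound for this regime in terms of $(\Delta,C,T)$ is due to \citet{MS21}. With $S=\sum_{i\neq i^*}1/\Delta_i$, its leading term is $S\log\frac{T(K-1)}{S^2}$ for small $C$ and $\sqrt{CS\log\frac{T(K-1)}{CS}}$ for large $C$. \citet{Ito21b} proved a lower bound of order $S+\sqrt{CS}$ for equal gaps and long horizons, and conjectured that a logarithm under the square root is necessary for consistent algorithms. Lower bounds on the rate in the self-bounding regime have recently been given for causal bandits with mediator feedback \citep{Causal26}.

Other work has gone in different directions. \citet{Ito21a} and \citet{JLL23} allow several best arms. \citet{ITH22} obtain the variance-dependent leading term $\sum_i4\sigma_i^2\log(T)/\Delta_i$, which is about twice the stochastic lower bound and equals $S\log T$ at variance $1/4$. \citet{RH26} find the exact asymptotic regret of two-armed Tsallis-INF with importance weighting on stochastic losses. For Gaussian rewards, \citet{JZ26} attain the constant of \citet{LR85} plus a term linear in the corruption, with regret measured on the uncorrupted means. Their constant is sharp when the corruption is $o(\log T)$.

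We ask for the exact dependence of the regret on $C$, including the range where the square-root term dominates. Our contributions are listed below and compared with the earlier bound in Table~\ref{tab:results}. They are expressed through
\begin{equation}\label{eq:U}
U=U(\Delta,C,T)=\sum_{i\neq i^*}\frac1{\Delta_i}\log_+\frac{T\Delta_i}{S+C},\qquad \log_+x=\max(1,\log x).
\end{equation}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c|c|c}
Setting & Tsallis-INF & Tsallis-INF & RootLog-INF & Lower bound\\[-8pt]
 & (known, Theorem~\ref{thm:MS}) & (Theorem~\ref{thm:general}) & (Theorem~\ref{thm:main}) & (Theorem~\ref{thm:lower})\\
\hline
Small $C$ & $S\log\frac{T(K-1)}{S^2}$ & $U$ & $U/2$ & $U/2$\\
Large $C$ & $\sqrt{CS\log\frac{T(K-1)}{CS}}$ & $\sqrt{CU}$ & $\sqrt{CU/2}$ & $\sqrt{CU/2}$
\end{tabular}
\caption{Leading terms, with their constants, as $U/S\to\infty$. Small and large refer to $C/U\to0$ and $C/U\to\infty$. Additive terms of order at most $K\log T$ are omitted. The lower bound applies to algorithms that are efficient on stochastic instances (Section~\ref{sec:lower}), and in the first row it requires the gaps to tend to zero.}
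\label{tab:results}
\end{table}

\begin{enumerate}
\item We introduce the RootLog-INF algorithm. It needs no knowledge of $\Delta$, $C$ or $T$, and its regret never exceeds $18\sqrt{KT}$. Under the constraint it satisfies a finite-time bound with leading term
\[
\Rcal^*=\frac U4+\sqrt{\frac{U^2}{16}+\frac{CU}2}.
\]
\item We prove a lower bound with the same leading term, for each gap vector separately. For fixed gaps the two bounds agree to a factor of $1+o(1)$ throughout the range $\log T\ll C\ll T$. In particular, the logarithm conjectured by \citet{Ito21b} is present, and we identify its argument and its coefficient.
\item We give a general analysis that replaces the logarithmic terms of \citet{MS21} by $U$ for Tsallis-INF and its extensions. This is an improvement in order, which can be as large as $\log K$ for small $C$ and $\sqrt{\log K}$ for large $C$.
\end{enumerate}

\section{Problem Setting}

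There are $K\geq2$ arms. At round $t$ the adversary picks $\ell_t\in[0,1]^K$, and the learner draws an arm $I_t$ from a distribution $w_t$ and observes $\ell_{t,I_t}$. The adversary may randomize and may use the past, but $\ell_t$ and $I_t$ are conditionally independent given the past. We consider horizons $T\geq K$ and the pseudo-regret
\[
\Reg=\max_{j\in[K]}\E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j}).
\]
Let $N_i$ be the number of pulls of arm $i$ in the first $T$ rounds and let $\bar N_i=\E N_i$. For $\Delta\in[0,1]^K$ and $C\geq0$, an adversary satisfies the \emph{$(\Delta,C,T)$ self-bounding constraint} \citep{ZS21} if, for every algorithm,
\begin{equation}\label{eq:sb}
\Reg\geq\sum_{i=1}^K\Delta_i\bar N_i-C.
\end{equation}
Except in Remark~\ref{rem:ties}, the vector $\Delta$ has exactly one zero entry, $i^*$. We do not assume that $i^*$ attains the maximum in the definition of $\Reg$. Our upper bounds use \eqref{eq:sb} only for the algorithm being analyzed.

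\paragraph{Additional Notation:}
For $V>0$ let $\Rcal(V,C)=V/2+\sqrt{V^2/4+CV}$ be the positive root of $x^2=V(x+C)$. For $D\geq0$ and $a\geq1$ we have
\begin{equation}\label{eq:Rprops}
\begin{gathered}
\max\{V,\sqrt{CV}\}\leq\Rcal(V,C)\leq V+\sqrt{CV},\\
\Rcal(V,C+D)\leq\Rcal(V,C)+D,\qquad \Rcal(aV,C)\leq a\Rcal(V,C).
\end{gathered}
\end{equation}
We put
\[
\Rcal^*=\Rcal(U/2,C),\qquad \bar L=\frac US,\qquad
\theta=\frac{\Rcal^*}{\Rcal^*+C}=\frac U{2\Rcal^*},\qquad \kappa=\theta\max_i\Delta_i.
\]
Then $\bar L\geq1$, $\Rcal^*\geq S/2$, and $\kappa\leq\min\{\max_i\Delta_i,\sqrt{U/(2C)}\}$. We also write $[x]_+=\max(x,0)$ and
\[
d_n=\sqrt n-\sqrt{n-1},\qquad g(x)=\sqrt{2[\log x]_+}.
\]
The function $g$ is nondecreasing and satisfies $g(xy)\leq g(x)+g(y)$. The Bregman divergence of a convex function $\psi$ is denoted by $\Dcal_\psi$.

\section{Background and the RootLog-INF Algorithm}

Tsallis-INF is Follow The Regularized Leader (FTRL) with a regularizer proportional to $-\sqrt t\sum_i\sqrt{w_i}$. We always mean the version of \citet{ZS21} with reduced-variance estimators and learning rate $4/\sqrt t$. As recorded by \citet[Section~5]{MS21}, their analysis gives
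\begin{equation}\label{eq:ZS}
\Reg\leq\sum_{t=1}^T\sum_{i\neq i^*}\lr{\sqrt{\frac{\E w_{t,i}}t}+\frac{\E w_{t,i}}{4\sqrt t}}+D_0,\qquad D_0=14K\log T+\tfrac34\sqrt K+15.
\end{equation}
The following consequence of \eqref{eq:ZS} is the result that we improve.

\begin{theorem}[\citealp{MS21}]\label{thm:MS}
Let $\lambda_x=\log\frac{T(K-1)}{xS}$, and suppose that \eqref{eq:sb} holds and $\lambda_S\geq0$. Then Tsallis-INF satisfies $\Reg\leq S(\lambda_S+6)+C+2D_0$. If $S(\lambda_S+1)\leq C\leq T(K-1)/S$, it also satisfies
\[
\Reg\leq\sqrt{CS}\lr{\sqrt{\lambda_C}+5}+S\lr{\lambda_C+\sqrt{2\lambda_C}+2}+2D_0.
\]
\end{theorem}

Our algorithm is also an instance of FTRL. Its regularizer is assembled from the following convex functions $h_z$. For $u>0$ and $z\geq1$ define
\begin{gather*}
\rho(u)=\sqrt{1+2[\log(1/u)]_+},\qquad \varepsilon(z)=\frac{e^{-g(z)}}z,\qquad
c_z(u)=\min\left\{\frac1{\rho(u)},\frac u{\varepsilon(z)}\right\},\\
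h_z(u)=\int_1^u(u-s)\frac{c_z(s)}{s^2}\,ds.
\end{gather*}
Thus $u^2h_z''(u)=c_z(u)$. As $u$ decreases from $1$ to $0$, the function $h_z$ grows like $\sqrt{2\log(1/u)}$ and then levels off near $g(z)$.

We call the pull at round $t$ \emph{counted} if $w_{t,I_t}\leq1/2$, and let $n_{t,i}$ be the number of counted pulls of arm $i$ in rounds $1,\dots,t$. If arm $i$ receives its $m$-th counted pull at round $t$, its \emph{rank at level $m$} is
\[
k_{i,m}=|\{j:n_{t,j}\geq m\}|.
\]
The arms that reach a given level receive the ranks $1,2,\dots$ in order of arrival. In particular, $k_{i,m}m\leq t$ whenever $m\leq n_{t,i}$. The regularizer after $t\geq0$ rounds is
\begin{equation}\label{eq:psi}
\Psi_t(w)=\sum_{i=1}^K\psi_{t,i}(w_i),\qquad
\psi_{t,i}(x)=-3\log(Kx)+\sum_{m=1}^{n_{t,i}}d_m\,h_{t/(k_{i,m}m)}(k_{i,m}x).
\end{equation}
We use the centered losses $y_{t,i}=2\ell_{t,i}-1\in[-1,1]$, their importance-weighted estimates, and a small bonus for the arms that were not played:
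\begin{equation}\label{eq:est}
\hat y_{t,i}=\frac{\one(I_t=i)\,y_{t,i}}{w_{t,i}},\qquad b_{t,i}=2d_t\one(I_t\neq i).
\end{equation}
Algorithm~\ref{alg:rootlog} puts these together. Because of the logarithmic term in \eqref{eq:psi}, the minimizer in line~3 is unique and has positive coordinates.

\begin{algorithm}[ht]
\caption{RootLog-INF}\label{alg:rootlog}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\hat Y_0=0\in\mathbb R^K$ and $n_{0,i}=0$ for all $i$
\FOR{$t=1,2,\dots$}
\STATE let $w_t$ minimize $\ip w{\hat Y_{t-1}}+\Psi_{t-1}(w)$ over the probability simplex
\STATE draw $I_t\sim w_t$ and observe $\ell_{t,I_t}$
\STATE if $w_{t,I_t}\leq1/2$, increase the count of arm $I_t$ and record its rank at the new level
\STATE set $\hat Y_t=\hat Y_{t-1}+\hat y_t-b_t$ using \eqref{eq:est}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Several ingredients have precedents. Centering the losses is taken from \citet{ZS21}. A fixed log-barrier was used for stability by \citet{BCL18}, and barriers with arm-dependent weights were used by \citet{WL18}, \citet{Ito21a} and \citet{ITH22}. The shape $\sqrt{2n\log(1/u)}$ comes from inverting the potentials of parameter-free online learning \citep{CFH09,KvE15}. Related root-logarithmic regularizers were studied under full information by \citet{NBC21}, and \citet{JZ26} explore at a rate inversely proportional to a mixture likelihood ratio. Our ranks are inspired by \citet{Lat18}, whose confidence level for one arm depends on the counts of the other arms.

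\section{Main Results}

We state three results. Theorem~\ref{thm:main} bounds the regret of RootLog-INF, Theorem~\ref{thm:lower} shows that its leading term is optimal, and Theorem~\ref{thm:general} carries the refined logarithm over to Tsallis-INF.

\subsection{Regret of the RootLog-INF algorithm}

\begin{theorem}\label{thm:main}
For every adversary, every $T\geq K$, every arm $i^*$, and all real numbers $L_i\geq0$, $i\neq i^*$, RootLog-INF satisfies
\begin{equation}\label{eq:data}
\Reg\leq\sum_{i\neq i^*}\sqrt{\bar N_i}\lr{\sqrt{\frac{L_i}2}+13}+\sqrt{T\sum_{i\neq i^*}e^{-L_i}}+\frac32K\log\frac{11T}K.
\end{equation}
In particular, $\Reg\leq18\sqrt{KT}$. Under the self-bounding constraint \eqref{eq:sb},
\begin{equation}\label{eq:main}
\Reg\leq\Rcal\lr{\lr{\sqrt{U/2}+14\sqrt S}^2,\ C}+3K\log\frac{11T}K,
\end{equation}
and consequently, for an absolute constant $c$,
\begin{equation}\label{eq:ratio}
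\Reg\leq\lr{1+c\,\bar L^{-1/2}+c\,\kappa}\Rcal^*.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proofs}. Since $\bar L\geq1$ and $\kappa\leq1$, inequality \eqref{eq:ratio} gives $\Reg=\Ocal(U+\sqrt{CU})$ for all values of the parameters, with no additive $K\log T$ term.

To compare with Theorem~\ref{thm:MS}, apply Jensen's inequality with weights $1/(S\Delta_i)$ to the concave function $\log(e+x)\geq\log_+x$. This gives
\[
U\leq S\log\lr{e+\frac{T(K-1)}{S(S+C)}}.
\]
Hence the leading term improves by a factor of at least $2$ for small $C$ and at least $\sqrt2$ for large $C$. The gain can be unbounded. Take one gap equal to $1/(K\log K)$, take $K-2$ gaps equal to $1$, and let $T=\lceil(S+C)K\log K\rceil$. Then $S$ and $U$ are both of order $K\log K$, whereas $\frac{T(K-1)}{S(S+C)}$ is of order $K$. So we gain a factor of order $\log K$ when $C=0$, and of order $\sqrt{\log K}$ when $C\gg S\log K$.

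\begin{remark}\label{rem:ties}
Zero or very small gaps can be left out. Let $J\subsetneq[K]\setminus\{i^*\}$ contain all zero entries of $\Delta$ other than $i^*$. With $L_i=0$ for $i\in J$, these arms add at most $14\sqrt{|J|T}$ to \eqref{eq:data}. The proof of \eqref{eq:main} then applies with $S$ and $U$ computed without $J$, and yields an additional term $28\sqrt{|J|T}$.
\end{remark}

\subsection{A matching lower bound}\label{sec:lower}

A lower bound for an individual gap vector has to exclude algorithms that simply play $i^*$. For $\Gamma\geq1$ we call an algorithm \emph{$\Gamma$-efficient} at horizon $T$ if $\Reg\leq\Gamma\,U(\delta,0,T)$ on every stochastic Bernoulli instance with a unique best arm, where $\delta$ is the gap vector of that instance. This is a finite-time version of the consistency assumption of \citet{LR85}. By \eqref{eq:ratio}, RootLog-INF is $\Gamma$-efficient for an absolute constant $\Gamma$. Every algorithm with stochastic regret at most $\mathrm{polylog}(T)\sum_{i:\delta_i>0}1/\delta_i$ is $\mathrm{polylog}(T)$-efficient.

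\begin{theorem}\label{thm:lower}
Let $(\Delta,C,T)$ be such that $\kappa\leq1/4$. There is an adaptive adversary satisfying the $(\Delta,C,T)$ self-bounding constraint against which every $\Gamma$-efficient algorithm has
\[
\Reg\geq\lr{1-4\kappa^2-\frac{10}{\sqrt{\bar L}}-\frac{\log\Gamma}{\bar L}}\Rcal^*-1.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $\Rcal^*\geq\bar L/2$, Theorems~\ref{thm:main} and~\ref{thm:lower} combine as follows.

\begin{corollary}\label{cor:exact}
Consider any sequence of parameters $(K,\Delta,C,T)$ with $\bar L\to\infty$ and $\kappa\to0$. The worst-case pseudo-regret of RootLog-INF under the $(\Delta,C,T)$ self-bounding constraint is $(1+o(1))\Rcal^*$. That of any $\Gamma$-efficient algorithm with $\log\Gamma=o(\bar L)$ is at least $(1-o(1))\Rcal^*$.
\end{corollary}

For example, fix $K$ and $\Delta$, and let $C/\log T\to\infty$ and $C/T\to0$. Then $\bar L\sim\log(T/C)$ and $\kappa\leq\sqrt{U/(2C)}\to0$, so the optimal regret is $(1+o(1))\sqrt{\frac12CS\log(T/C)}$.

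\subsection{A general analysis for Tsallis-INF and its extensions}

\begin{theorem}\label{thm:general}
Suppose that, for constants $B\geq1/4$ and $B',D\geq0$, an algorithm satisfies
\begin{equation}\label{eq:cond}
\Reg\leq\sum_{t=1}^T\sum_{i\neq i^*}\lr{B\sqrt{\frac{\E w_{t,i}}t}+B'\frac{\E w_{t,i}}{\sqrt t}}+D.
\end{equation}
Then under the self-bounding constraint \eqref{eq:sb},
\[
\Reg\leq\Rcal\lr{\lr{B\sqrt U+(4B+2B')\sqrt S}^2,\ C}+2D.
\]
In particular, by \eqref{eq:ZS}, Tsallis-INF has $\Reg\leq V+\sqrt{CV}+2D_0$ with $V=\big(\sqrt U+\frac92\sqrt S\big)^2$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. With $B'=0$, condition \eqref{eq:cond} is the hypothesis of the general theorem of \citet{MS21}.

\section{Proofs}\label{sec:proofs}

This section proves Theorem~\ref{thm:main}, using the elementary lemmas of Appendix~\ref{app:lemmas}. We first describe the argument informally.

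\subsection{Overview of the Proof of Theorem~\ref{thm:main}}

Ignore the ranks, and consider an arm with $n$ counted pulls and a small probability $p$. Its regularizer is $\psi(p)\approx\sqrt n\,\rho(p)$, and $p^2\psi''(p)\approx\sqrt n/\rho(p)$. In the FTRL analysis, pulling this arm has a stability cost of about
\[
\frac1{2p^2\psi''(p)}\approx\frac{\rho(p)}{2\sqrt n}.
\]
The same pull raises the regularizer by about $d_{n+1}\rho(p)\approx\rho(p)/(2\sqrt n)$, and this increase enters the regret with a negative sign. The two terms cancel up to $\Ocal(1/\sqrt n)$, whatever the value of $p$. Only the regularizer at the comparator is left in the leading term. By contrast, stability and penalty contribute equally to the leading term of \eqref{eq:ZS}.

Three further devices control the remaining terms.
\begin{itemize}
\item[(a)] Because $h_z$ levels off, an arm of rank $k$ costs about $\sqrt{2n\log(T/(kn))}$ at the comparator, in units of $y$. Summing over the ranks produces the refined logarithm.
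\item[(b)] Pulls of a dominant arm are not counted. This avoids an error of order $\sqrt T$ from $i^*$.
\item[(c)] The bonus pays for the regularizer of $i^*$ when another arm is best in hindsight.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $i^*$ and the numbers $L_i$, and put
\[
Z=\sum_{i\neq i^*}e^{-L_i},\qquad M=\sum_{i\neq i^*}\bar N_i,\qquad G=\sum_{i\neq i^*}\sqrt{\bar N_i},\qquad A=\sum_{i=1}^K\sqrt{n_{T,i}}.
\]
With $J_m=\{i:n_{T,i}\geq m\}$ we have $A=\sum_md_m|J_m|$. Since $w\one(w\leq1/2)\leq1-w$, we have $\E n_{T,i^*}\leq M$. Also $n_{T,i}\leq N_i$ and $\sqrt M\leq G$. Jensen's inequality therefore gives
\begin{equation}\label{eq:A}
\E A\leq G+\sqrt M\leq2G.
\end{equation}

\subsubsection*{Decomposition of the regret}

Let $F_t(w)=\ip w{\hat Y_t}+\Psi_t(w)$ and $\Phi_t=F_t(w_{t+1})$, so that $\Phi_0=0$. As $w_t$ minimizes $F_{t-1}$ and lies in the relative interior of the simplex, $F_{t-1}(w_{t+1})=\Phi_{t-1}+\Dcal_{\Psi_{t-1}}(w_{t+1},w_t)$. Using $\ip{w_t}{\hat y_t}=y_{t,I_t}$ we get
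\[
y_{t,I_t}=\Phi_t-\Phi_{t-1}+\zeta_t+\ip{w_{t+1}}{b_t},
\]
where
\[
\zeta_t=\ip{w_t-w_{t+1}}{\hat y_t}-\Dcal_{\Psi_{t-1}}(w_{t+1},w_t)-(\Psi_t-\Psi_{t-1})(w_{t+1}).
\]
Let $j$ attain the maximum in the definition of $\Reg$. Define the deterministic comparator $v$ by $v_i=1/(10T)$ for $i\neq j$ and $v_j=1-(K-1)/(10T)\geq0.9$. We have $\Phi_T\leq F_T(v)$, $\E\hat y_t=\E y_t$, and $\sum_t(\ip v{y_t}-y_{t,j})\leq K/5$. Summing over $t$ gives
\begin{equation}\label{eq:decomp}
2\Reg\leq\underbrace{\E\sum_{t=1}^T\zeta_t}_{\text{stability}}
+\underbrace{\E\Big[\Psi_T(v)-\sum_{t=1}^T\ip v{b_t}\Big]}_{\text{penalty}}
+\underbrace{\E\sum_{t=1}^T\ip{w_{t+1}}{b_t}}_{\text{bonus}}+\frac K5.
\end{equation}

\subsubsection*{Bound on the stability term}

We show that
\begin{equation}\label{eq:stab}
\text{stability}\leq8\,\E A.
\end{equation}
Fix a round $t$ and abbreviate
\[
p_i=w_{t,i},\qquad r_i=\frac{w_{t+1,i}}{p_i},\qquad n_i=n_{t-1,i},\qquad \beta_i=2+\sqrt{n_i},\qquad z_{i,m}=\frac{t-1}{k_{i,m}m}.
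\]
Then $x^2\psi_{t-1,i}''(x)=1+W_i(x)$, where
\[
W_i(x)=2+\sum_{m=1}^{n_i}d_m\,c_{z_{i,m}}(k_{i,m}x).
\]
By Lemma~\ref{lem:h}(a), $W_i$ is nondecreasing and $\psi_{t-1,i}''$ is nonincreasing, so Lemma~\ref{lem:onedim} applies to $\psi_{t-1,i}$. By Lemma~\ref{lem:h}(b), no term of $\Psi_{t-1}$ decreases when we pass to $\Psi_t$. Finally, $d=d_{n_i+1}$ satisfies $2d\sqrt{n_i}=1-d^2$ and $d\leq1$, so
\begin{equation}\label{eq:dbeta}
2d\beta_i=1-d^2+4d\geq(1+d)^2.
\end{equation}

\paragraph{Counted pulls.}
Suppose that $I_t=i$ and $p_i\leq1/2$. Write $n=n_i$, $d=d_{n+1}$, $k=k_{i,n+1}$ and $z=t/(k(n+1))$. Let $H=H_z(kp_i)\geq1$, in the notation of Lemma~\ref{lem:h}. By part (d) of that lemma, the new term of the regularizer gives
\[
(\Psi_t-\Psi_{t-1})(w_{t+1})\geq d\,h_z(kp_ir_i)\geq d\lr{H-2-[\log r_i]_+}.
\]
We have $\ip{w_t-w_{t+1}}{\hat y_t}=y_{t,i}(1-r_i)$. Keeping only coordinate $i$ of the Bregman divergence and applying Lemma~\ref{lem:onedim},
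\begin{equation}\label{eq:zeta1}
\zeta_t\leq\frac{(1+d)^2}{2W_i(p_i)}-d(H-2).
\end{equation}
Since $\beta_i=2+\sum_{m\leq n}d_m$, the Cauchy--Schwarz inequality and \eqref{eq:dbeta} give
\[
\frac{(1+d)^2}{2W_i(p_i)}
\leq\frac{(1+d)^2}{2\beta_i^2}\lr{2+\sum_{m=1}^n\frac{d_m}{c_{z_{i,m}}(k_{i,m}p_i)}}
\leq\frac d{\beta_i}\lr{2+\sum_{m=1}^n\frac{d_m}{c_{z_{i,m}}(k_{i,m}p_i)}}.
\]
As $z_{i,m}/z\leq\frac k{k_{i,m}}\cdot\frac{n+1}m$, parts (e) and (f) of Lemma~\ref{lem:h} yield
\[
\frac1{c_{z_{i,m}}(k_{i,m}p_i)}\leq H+g\lr{\frac k{k_{i,m}}}+g\lr{\frac{n+1}m}+\frac{\varepsilon(z_{i,m})}{k_{i,m}p_i}.
\]
Now $2+\sqrt nH\leq\beta_iH$, so $H$ cancels in \eqref{eq:zeta1}. By Lemma~\ref{lem:sums}(a), $\sum_md_mg((n+1)/m)\leq\sqrt{\pi(n+1)}\leq\sqrt\pi\beta_i$. We conclude that
\begin{equation}\label{eq:zeta2}
\zeta_t\leq(2+\sqrt\pi)d_{n+1}
+\frac{d_{n+1}}{2+\sqrt n}\sum_{m=1}^nd_m\,g\lr{\frac{k_{i,n+1}}{k_{i,m}}}
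+\frac1{p_i}\cdot\frac{d_{n+1}}{2+\sqrt n}\sum_{m=1}^nd_m\frac{\varepsilon(z_{i,m})}{k_{i,m}}.
\end{equation}
We sum each of the three terms over all counted pulls. The first sums to $(2+\sqrt\pi)A$.

For the second, fix $n$ and $m\leq n$. The arms $i\in J_{n+1}$ have $k_{i,n+1}\leq|J_{n+1}|$, and their ranks $k_{i,m}$ are distinct positive integers. By Lemma~\ref{lem:sums}(b),
\[
\sum_{i\in J_{n+1}}g(k_{i,n+1}/k_{i,m})\leq\sqrt{\pi/2}\,|J_{n+1}|.
\]
So the second term sums to at most $\sqrt{\pi/2}\sum_nd_{n+1}|J_{n+1}|=\sqrt{\pi/2}\,A$.

For the third, note that $\varepsilon(z_{i,m})/k_{i,m}=me^{-g(z_{i,m})}/(t-1)$, and that $\frac{d_{n+1}}{2+\sqrt n}\leq\frac1{2\sqrt m(2+\sqrt m)}$ for $m\leq n$. Averaging over $I_t$ removes the factor $1/p_i$. Thus the conditional expectation of the third term at round $t$ is at most
\[
\sum_{i=1}^K\sum_{m=1}^{n_{t-1,i}}d_m\,\frac{\sqrt m}{2(2+\sqrt m)}\cdot\frac{e^{-g((t-1)/(k_{i,m}m))}}{t-1}.
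\]
A pair $(i,m)$ appears only when $t-1\geq a:=k_{i,m}m$, and
\[
\sum_{s\geq a}\frac{e^{-g(s/a)}}s\leq\frac1a+\int_1^\infty\frac{e^{-g(x)}}x\,dx\leq\frac1m+1,
\]
because the substitution $q=g(x)$ turns the integral into $\int_0^\infty qe^{-q}dq=1$. As $\sqrt m(1+1/m)\leq2+\sqrt m$, each pair contributes at most $d_m/2$ over all rounds. The third term therefore sums to at most $\E A/2$ in expectation.

\paragraph{Uncounted pulls.}
Suppose that $I_t=i$ and $p_i>1/2$. Since $w_t$ and $w_{t+1}$ both sum to one,
\[
\ip{w_t-w_{t+1}}{\hat y_t}=\sum_{l\neq i}\lr{-\frac{y_{t,i}p_l}{p_i}}(1-r_l).
\]
The coefficients in parentheses lie in $[-1,1]$. By Lemma~\ref{lem:h}(a) we have $W_l(p_l)\geq\beta_lp_l$. Applying Lemma~\ref{lem:onedim} with $d=0$ to each $l\neq i$,
\[
\zeta_t\leq\sum_{l\neq i}\frac{p_l^2}{2p_i^2W_l(p_l)}\leq\frac1{p_i}\sum_{l\neq i}\frac{p_l}{\beta_l}\leq\frac2{p_i}\sum_{l\neq i}p_ld_{n_l+1},
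\]
where the last step uses \eqref{eq:dbeta}. At most one arm has $p_i>1/2$. It is drawn with probability $p_i$, and a pull of any other arm in this round would be counted. Hence the conditional expected contribution of an uncounted pull is at most twice the conditional expected increase of $\sum_l\sqrt{n_{t,l}}$ in this round. Uncounted pulls thus contribute at most $2\E A$ in total.

Since $2+\sqrt\pi+\sqrt{\pi/2}+\frac12+2<8$, this proves \eqref{eq:stab}.

\subsubsection*{Bound on the penalty term}

As $Kv_j\geq1$, the logarithmic terms of $\Psi_T(v)$ sum to at most $3(K-1)\log(10T/K)$. By Lemma~\ref{lem:h}(c), the remaining terms of arm $j$ sum to at most $\sum_{m\leq n_{T,j}}d_mk_{j,m}\leq\sum_md_m|J_m|=A$. For $i\neq j$ we have $k_{i,m}v_i\leq1$, so by the same lemma the remaining terms of the other arms sum to at most
\[
A+\sum_{m=1}^Td_m\sum_{i\in J_m\setminus\{j\}}g\lr{\frac T{k_{i,m}m}}.
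\]
Let $K_m=|\{i\neq i^*:N_i\geq m\}|$. Then
\[
|J_m\setminus\{j\}|\leq|\{i\neq j:N_i\geq m\}|=K_m+\one(N_{i^*}\geq m)-\one(N_j\geq m)\leq K_m+\one(N_j<m).
\]
The ranks at level $m$ are distinct, so
\[
\sum_{i\in J_m\setminus\{j\}}g\lr{\frac T{k_{i,m}m}}\leq\sum_{k=1}^{K_m}g\lr{\frac T{km}}+\one(N_j<m)\,g\lr{\frac Tm}.
\]
The bonus pays for the last term. Indeed, by parts (c) and (d) of Lemma~\ref{lem:sums}, and since $\sqrt\pi\leq1.8\leq2v_j$,
\[
\sum_{m=N_j+1}^Td_mg(T/m)\leq\sqrt\pi\lr{\sqrt T-\sqrt{N_j}}\leq2v_j\sum_{t=1}^Td_t\big(1-\one(I_t=j)\big)\leq\sum_{t=1}^T\ip v{b_t}.
\]
For the main term, take the sorted values $L_{(k)}$ and the thresholds $\tau_k$ of Lemma~\ref{lem:thresholds}. Then
\[
g\lr{\frac T{km}}\leq g\lr{\frac T{\tau_k}}+g\lr{\frac{\tau_k}{km}}\leq\sqrt{2L_{(k)}}+2+g\lr{\frac{\tau_k}{km}}.
\]
The sum of the $K_m$ smallest values of $\sqrt{2L_i}+2$ is at most their sum over $\{i\neq i^*:N_i\geq m\}$. Moreover, Lemmas~\ref{lem:sums}(a) and~\ref{lem:thresholds} give
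\[
\sum_k\sum_md_m\,g\lr{\frac{\tau_k}{km}}\leq\sqrt\pi\sum_k\sqrt{\frac{\tau_k}k}\leq\frac{3\sqrt\pi}e\sqrt{TZ}\leq2\sqrt{TZ}.
\]
Therefore
\[
\sum_{m=1}^Td_m\sum_{k=1}^{K_m}g\lr{\frac T{km}}\leq\sum_{i\neq i^*}\sqrt{N_i}\lr{\sqrt{2L_i}+2}+2\sqrt{TZ}.
\]
Taking expectations and using Jensen's inequality,
\begin{equation}\label{eq:pen}
\text{penalty}\leq\sum_{i\neq i^*}\sqrt{2\bar N_iL_i}+2G+2\sqrt{TZ}+2\E A+3(K-1)\log\frac{10T}K.
\end{equation}

\subsubsection*{Bound on the bonus term}

We have $\ip{w_{t+1}}{b_t}=2d_t(1-w_{t+1,I_t})\leq2d_t\one(I_t\neq i^*)+2d_t(1-w_{t+1,i^*})$. Also $\sum_{t\leq T}\PP(I_t\neq i^*)=M$ and $\sum_{t\leq T}\E[1-w_{t+1,i^*}]\leq M+1$. By Lemma~\ref{lem:sums}(d),
\begin{equation}\label{eq:bonus}
\text{bonus}\leq2\sqrt M+2\sqrt{M+1}\leq4G+2.
\end{equation}

\subsubsection*{Proof of the bounds for an arbitrary adversary (equation \eqref{eq:data})}

Substituting \eqref{eq:stab}, \eqref{eq:pen}, \eqref{eq:bonus} and \eqref{eq:A} into \eqref{eq:decomp} gives
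\[
2\Reg\leq\sum_{i\neq i^*}\sqrt{2\bar N_iL_i}+26G+2\sqrt{TZ}+3(K-1)\log\frac{10T}K+2+\frac K5.
\]
Since $2\leq3\log10$ and $1/5\leq3\log1.1$, the last three terms sum to at most $3K\log(11T/K)$. This proves \eqref{eq:data}. Taking all $L_i=0$, and using $G\leq\sqrt{KT}$ and $\log(11x)\leq2.4\sqrt x$ for $x\geq1$, we get $\Reg\leq18\sqrt{KT}$.

\subsubsection*{Proof of the bounds under the constraint (equations \eqref{eq:main} and \eqref{eq:ratio})}

Inequality \eqref{eq:main} follows from \eqref{eq:data} and Lemma~\ref{lem:sb}. By \eqref{eq:Rprops}, its first term is at most $\big(1+14\sqrt{2/\bar L}\big)^2\Rcal^*$. For its second term we use $K\leq2(K-1)$, $\log x\leq\sqrt x$ and the Cauchy--Schwarz inequality:
\[
3K\log\frac{11T}K\leq6\sum_{i\neq i^*}\lr{\log\frac{T\Delta_i}{S+C}+\log\frac{11(S+C)}{K\Delta_i}}\leq6U\max_i\Delta_i+6\sqrt{11S(S+C)}.
\]
Here $U\max_i\Delta_i=2\kappa\Rcal^*$. Also $(\Rcal^*)^2=\frac U2(\Rcal^*+C)\geq\bar LS(S+C)/4$, so $\sqrt{S(S+C)}\leq2\Rcal^*/\sqrt{\bar L}$. Since $\bar L\geq1$, inequality \eqref{eq:ratio} follows. \hfill$\blacksquare$

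\section{Discussion}

We have identified $\Rcal^*=U/4+\sqrt{U^2/16+CU/2}$ as the leading term of the optimal regret under a self-bounding constraint, among algorithms that are efficient on stochastic instances. One anytime algorithm attains it and keeps the minimax rate against arbitrary adversaries. The part of the improvement that comes from the logarithm also holds for Tsallis-INF.

The result has limits. The lower-order constants of Theorem~\ref{thm:main} are larger than those of Theorem~\ref{thm:MS}, so the gain in the leading constant shows only when $\bar L$ is very large. The constant in front of $\sqrt{KT}$ is also larger than that of Tsallis-INF, and a round is more expensive, since the regularizer has up to $K+t$ terms. The lower bound says nothing when $\bar L$ is small, and for fixed gaps with $C=\Ocal(\log T)$ we do not determine the constant. Finally, the adversary of Theorem~\ref{thm:lower} spends its slack only when a suboptimal arm is pulled. It need not be a stochastic environment with total $\ell_\infty$ corruption of order $C$. Our upper bounds apply to that smaller class, but we do not claim that they are optimal for it.

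\appendix

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:sums}
Let $a>0$, let $N\in\{0,\dots,T\}$, and let $a_1,\dots,a_T\in[0,1]$. Then
\begin{itemize}
\item[(a)] $\sum_{m\geq1}d_mg(a/m)\leq\sqrt{\pi a}$;
\item[(b)] $\sum_{k\geq1}g(a/k)\leq a\sqrt{\pi/2}$;
\item[(c)] $\sum_{m=N+1}^Td_mg(T/m)\leq\sqrt\pi(\sqrt T-\sqrt N)$;
\item[(d)] $\sum_{t=1}^Td_ta_t\leq\big(\sum_{t=1}^Ta_t\big)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
By monotonicity, the sums in (a) and (b) are at most $\int_0^\infty g(a/x^2)\,dx$ and $\int_0^\infty g(a/x)\,dx$. Both integrals are evaluated using $\int_0^1\sqrt{\log(1/x)}\,dx=\sqrt\pi/2$. For (c), the sequence $g(T/m)$ is nonincreasing. Its $d_m$-weighted average over $N<m\leq T$ is thus at most its weighted average over $1\leq m\leq T$, which is at most $\sqrt\pi$ by (a). For (d), let $s_t=a_1+\dots+a_t\leq t$. If $a_t>0$, then $\sqrt{s_t}-\sqrt{s_{t-1}}=a_t/(\sqrt{s_t}+\sqrt{s_{t-1}})\geq a_td_t$. Summing over $t$ gives the claim.
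\end{proof}

\begin{lemma}\label{lem:thresholds}
Let $0\leq L_{(1)}\leq\dots\leq L_{(K-1)}$, let $Z=\sum_ke^{-L_{(k)}}$, and let $\tau_k=T\exp\lr{-\frac12(g(k/Z)+2)^2}$. Then $T\geq\tau_1\geq\tau_2\geq\dots$, and
\[
g(T/\tau_k)\leq\sqrt{2L_{(k)}}+2,\qquad \sum_{k=1}^{K-1}\sqrt{\frac{\tau_k}k}\leq\frac3e\sqrt{TZ}.
\]
\end{lemma}

\begin{proof}
Monotonicity is clear. Since $ke^{-L_{(k)}}\leq Z$, we have $g(T/\tau_k)=g(k/Z)+2\leq\sqrt{2L_{(k)}}+2$. The terms $\sqrt{\tau_k/k}$ decrease as a function of real $k$. Comparing with an integral and substituting $k=Zx$,
\[
\sum_k\sqrt{\frac{\tau_k}k}\leq\frac{\sqrt{TZ}}e\int_0^\infty\frac{e^{-g(x)^2/4-g(x)}}{\sqrt x}\,dx
=\frac{\sqrt{TZ}}e\lr{2+\int_1^\infty\frac{e^{-g(x)}}x\,dx}=\frac3e\sqrt{TZ}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:h}
Let $H_z(u)=\min\{\rho(u),1+g(z)\}$. For $z,z'\geq1$ and $u,u',r>0$:
\begin{itemize}
\item[(a)] $c_z(u)$ is nondecreasing in $u$, $c_z(u)/u$ is nonincreasing in $u$, and $\min(u,1)\leq c_z(u)\leq1$;
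\item[(b)] $h_z$ is convex and nonnegative, and $h_z(u)$ is nondecreasing in $z$;
\item[(c)] $h_z(u)\leq1+g(z)$ for $u\leq1$, and $h_z(u)\leq u$ for $u\geq1/e$;
\item[(d)] $h_z(ur)\geq H_z(u)-2-[\log r]_+$;
\item[(e)] $1/c_z(u)\leq H_z(u)+\varepsilon(z)/u$;
\item[(f)] $H_{z'}(u')\leq H_z(u)+\max\{g(u/u'),g(z'/z)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon(z)\in(0,1]$. We have $\rho(\varepsilon)^2=1+g(z)^2+2g(z)$, so $\rho(\varepsilon)=1+g(z)$ and $H_z(u)=\rho(\max\{u,\varepsilon\})$. On $(0,1)$ we have $\rho'(u)=-1/(u\rho(u))$, and on $[1,\infty)$ we have $\rho=1$. In particular, $\rho$ and $H_z$ are nonincreasing and $1$-Lipschitz as functions of $\log u$.

(a) On $(0,1)$ the derivative of $u\rho(u)$ is $\rho-1/\rho\geq0$, so $u\rho(u)$ is nondecreasing. Both monotonicity claims follow. The bounds follow from them, since $c_z=1$ on $[1,\infty)$.

(b) We have $h_z''>0$. The value $h_z(u)$ is the integral of $|u-s|c_z(s)/s^2$ over the interval between $u$ and $1$. The integrand is nonnegative, and it is nondecreasing in $z$ because $\varepsilon(z)$ is decreasing.

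(c) For $u\leq1$,
\[
h_z(u)\leq\int_0^1\frac{c_z(s)}s\,ds\leq\int_0^\varepsilon\frac{ds}\varepsilon+\int_\varepsilon^1\frac{ds}{s\rho(s)}=\rho(\varepsilon).
\]
For all $u$, the bound $c_z\leq1$ gives $h_z(u)\leq u-1-\log u$, which is at most $u$ when $u\geq1/e$.

(d) On $[\varepsilon,1]$ we have $c_z=1/\rho$. Hence, for $x\leq1$,
\[
h_z(x)=\int_x^1\frac{c_z(s)}s\,ds-x\int_x^1\frac{c_z(s)}{s^2}\,ds\geq\int_{\max\{x,\varepsilon\}}^1\frac{ds}{s\rho(s)}-1=H_z(x)-2.
\]
For $x>1$ the same inequality holds because $H_z(x)=1$. Take $x=ur$ and use $H_z(ur)\geq H_z(u)-[\log r]_+$.

(e) We have $1/c_z(u)=\max\{\rho(u),\varepsilon/u\}$ and $\rho(u)\leq H_z(u)+[\log(\varepsilon/u)]_+\leq H_z(u)+\varepsilon/u$.

(f) Since $\rho(u)=\sqrt{1+g(1/u)^2}$ and $g(1/u')\leq g(1/u)+g(u/u')$, we have $\rho(u')\leq\rho(u)+g(u/u')$. Also $g(z')\leq g(z)+g(z'/z)$. Taking minima gives the claim.
\end{proof}

\begin{lemma}\label{lem:onedim}
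Let $\psi$ be twice continuously differentiable on $(0,\infty)$, with $\psi''$ nonincreasing and $x^2\psi''(x)=1+W(x)$ for a positive nondecreasing function $W$. For all $p,r>0$, $|y|\leq1$ and $d\geq0$,
\[
y(1-r)-\Dcal_\psi(pr,p)+d[\log r]_+\leq\frac{(|y|+d)^2}{2W(p)}.
\]
\end{lemma}

\begin{proof}
Write $W=W(p)$ and use $\Dcal_\psi(pr,p)=\int_p^{pr}(pr-s)\psi''(s)\,ds$. If $r\leq1$, then $\psi''\geq W/p^2$ on $[pr,p]$. The left side is then at most $|y|(1-r)-W(1-r)^2/2\leq y^2/(2W)$.

If $r>1$, then $\psi''(s)\geq(1+W)/s^2$ on $[p,pr]$, so $\Dcal_\psi(pr,p)\geq(1+W)(r-1-\log r)$. Also $y(1-r)\leq(r-1-\log r)+|y|\log r$ and $r-1-\log r\geq(\log r)^2/2$. The left side is therefore at most $(|y|+d)\log r-W(\log r)^2/2\leq(|y|+d)^2/(2W)$.
\end{proof}

The last lemma is a form of the self-bounding argument of \citet{ZS21}.

\begin{lemma}\label{lem:sb}
Let $\alpha_0,\alpha_1,\alpha_2,D\geq0$ with $\alpha_1+\alpha_2\geq1$. Suppose that \eqref{eq:sb} holds and that, for all $L_i\geq0$,
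\[
\Reg\leq\sum_{i\neq i^*}\sqrt{\bar N_i}\lr{\alpha_0\sqrt{L_i}+\alpha_1}+\alpha_2\sqrt{T\sum_{i\neq i^*}e^{-L_i}}+D.
\]
Then $\Reg\leq\Rcal(V,C)+2D$, where $\sqrt V=\alpha_0\sqrt U+(\alpha_1+\alpha_2)\sqrt S$.
\end{lemma}

\begin{proof}
Write $R=\Reg$. If $R\leq S$, then $R\leq V\leq\Rcal(V,C)$. Otherwise take $L_i=\log_+\frac{T\Delta_i}{S+C}$, so that $T\sum_ie^{-L_i}\leq S(S+C)\leq S(R+C)$. By \eqref{eq:sb} and the Cauchy--Schwarz inequality, $\sum_i\sqrt{\bar N_iL_i}\leq\sqrt{U(R+C)}$ and $\sum_i\sqrt{\bar N_i}\leq\sqrt{S(R+C)}$, where all sums are over $i\neq i^*$. Thus $x=R-D$ satisfies $x\leq\sqrt{V(x+C+D)}$. It follows that $x\leq\Rcal(V,C+D)\leq\Rcal(V,C)+D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Like the adversary of \citet{Ito21b}, ours starts by shrinking the gaps. It restores them at a time determined by the learner's pulls, so the shrunken gaps can last for the whole horizon. The analysis is a truncated, finite-time form of the change of measure of \citet{LR85}. For $i\neq i^*$ put
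\[
\delta_i=\theta\Delta_i\leq\kappa,\qquad L_i=\log_+\frac{T\Delta_i}{S+C},\qquad m_i=\left\lfloor\frac{L_i}{2\delta_i^2}\right\rfloor,
\]
and let $\delta_{i^*}=0$, $\xi=\bar L^{-1/2}\leq1$ and $\gamma=\log(16\Gamma\bar L^2)$. Note that
\begin{equation}\label{eq:budget}
\sum_{i\neq i^*}\delta_im_i\leq\frac U{2\theta}=\Rcal^*.
\end{equation}

\subsubsection*{The adversary}

Let $\nu$ be the stochastic instance with independent Bernoulli losses of means $1/2+\delta_i$, and let $X_t=\sum_{s\leq t}\delta_{I_s}$. At round $t$ the adversary draws $\ell_t$ from $\nu$ if $X_{t-1}\leq\Rcal^*-1$, and sets $\ell_t=\Delta$ otherwise. Among the first $T$ rounds, those of the first kind form an initial segment $1,\dots,\sigma$, and $X_\sigma\leq\Rcal^*$. Arm $i^*$ has the smallest conditional mean in every round. So, for any algorithm,
\[
\Reg=\E\Big[X_\sigma+\sum_{t=\sigma+1}^T\Delta_{I_t}\Big]=\sum_i\Delta_i\bar N_i-\frac{1-\theta}\theta\,\E X_\sigma.
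\]
Since $(1-\theta)/\theta=C/\Rcal^*$, the constraint \eqref{eq:sb} holds.

Couple this run with a run on $\nu$ so that the two agree through round $\sigma$. Either $\sigma=T$ or $X_\sigma>\Rcal^*-1$. Together with \eqref{eq:budget} this gives
\begin{equation}\label{eq:reduction}
\Reg\geq\E X_\sigma\geq\E_\nu\min\{X_T,\Rcal^*\}-1\geq\sum_{i\neq i^*}\delta_i\,\E_\nu\min\{N_i,m_i\}-1.
\end{equation}

Fix $i\neq i^*$ and let $\tilde N=\min\{N_i,m_i\}$. Let $\nu'$ be obtained from $\nu$ by lowering the mean of arm $i$ to $1/2-\xi\delta_i$. Let $\kl_i=\kl(1/2+\delta_i,1/2-\xi\delta_i)$ be the Bernoulli relative entropy. From $\kl(a,b)=\int_b^a\frac{a-x}{x(1-x)}\,dx$ we get
\begin{equation}\label{eq:kl}
2\delta_i^2\leq\kl_i\leq\frac{2(1+\xi)^2\delta_i^2}{1-4\kappa^2}.
\end{equation}
We will show that
\begin{equation}\label{eq:claim}
\kl_i\,\E_\nu\tilde N\geq L_i-\gamma-4\sqrt{L_i}-1.
\end{equation}
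This is trivial if $L_i\leq\gamma$, so assume $L_i>\gamma$. Then $L_i>1$, and hence $e^{L_i}=T\Delta_i/(S+C)$.

\subsubsection*{Regret in the alternative instance}

The best arm of $\nu'$ is $i$, and the gaps are $\delta'_l=\delta_l+\xi\delta_i$ for $l\neq i$. Put $S'=\sum_{l\neq i}1/\delta'_l$, $a=\theta(S+C)$ and $f(x)=x^{-1}\log_+(Tx/a)$. The function $f$ is decreasing and satisfies $f(\xi x)\leq f(x)/\xi$. Thus $f(\delta'_{i^*})\leq f(\delta_i)/\xi$, and $f(\delta'_l)\leq f(\delta_l)$ for $l\notin\{i,i^*\}$. Using $\log_+(Tx/S')\leq\log_+(Tx/a)+a/S'$, we get
\[
U(\delta',0,T)\leq a+\sum_{l\neq i}f(\delta'_l)\leq a+\frac1\xi\sum_{l\neq i^*}f(\delta_l)=a+\frac U{\xi\theta}\leq\frac{4\Rcal^*}\xi.
\]
The last step uses $U/\theta=2\Rcal^*$ and $a=\Rcal^*(S+C)/(\Rcal^*+C)\leq2\Rcal^*$.

By \eqref{eq:Rprops}, $\Rcal^*\leq U/2+C$, so $\Rcal^*+C\leq2\bar L(S+C)$. Therefore
\[
\frac{\Rcal^*}{\delta_iT}=\frac{\Rcal^*+C}{\Delta_iT}\leq2\bar Le^{-L_i}\leq\frac18,
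\]
and \eqref{eq:budget} gives $m_i\leq T/8$. On the event $\Ecal=\{N_i<m_i\}$, at least $T/2$ pulls go to arms whose gap in $\nu'$ is at least $\xi\delta_i$. Since the algorithm is $\Gamma$-efficient,
\begin{equation}\label{eq:alt}
\PP_{\nu'}(\Ecal)\leq\frac{4\Gamma\Rcal^*/\xi}{\xi\delta_iT/2}\leq16\Gamma\bar L^2e^{-L_i}=e^{\gamma-L_i}.
\end{equation}

\subsubsection*{Change of measure}

Let $\Lambda$ be the log-likelihood ratio of $\nu$ to $\nu'$ for the first $\tilde N$ observations of arm $i$, and let $Q=\Lambda-\kl_i\tilde N$. The function $\log\frac x{1-x}$ has derivative at most $16/3$ on $[1/4,3/4]$, and the two means differ by at most $2\delta_i$. So the log-likelihood ratio of one observation has range at most $32\delta_i/3$, and variance at most $(16\delta_i/3)^2\leq32\delta_i^2$. Under $\nu$, the variable $Q$ is a sum of martingale differences, one for each of the first $\tilde N\leq m_i$ observations. Hence $\E_\nu Q^2\leq32\delta_i^2m_i\leq16L_i$ and $\E_\nu|Q|\leq4\sqrt{L_i}$.

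On $\Ecal$, the variable $\Lambda$ is the log-likelihood ratio of the entire observed history. By \eqref{eq:alt},
\[
\E_\nu\big[\one(\Ecal)e^{L_i-\gamma-\Lambda}\big]=e^{L_i-\gamma}\,\PP_{\nu'}(\Ecal)\leq1.
\]
Finally, we have pointwise
\[
\kl_i\tilde N\geq L_i-\gamma-|Q|-\one(\Ecal)e^{L_i-\gamma-\Lambda}.
\]
On $\Ecal$ this follows from $x\leq e^x$ with $x=L_i-\gamma-\Lambda$. Outside $\Ecal$ it follows from $\kl_im_i\geq2\delta_i^2m_i\geq L_i-1\geq L_i-\gamma$. Taking expectations proves \eqref{eq:claim}.

\subsubsection*{Summing over the arms}

By the Cauchy--Schwarz inequality, $\sum_{i\neq i^*}\sqrt{L_i}/\Delta_i\leq\sqrt{US}=\xi U$. Combining \eqref{eq:reduction}, \eqref{eq:kl} and \eqref{eq:claim},
\[
\Reg+1\geq\frac{1-4\kappa^2}{(1+\xi)^2}\sum_{i\neq i^*}\frac{L_i-\gamma-4\sqrt{L_i}-1}{2\theta\Delta_i}
\geq\frac{1-4\kappa^2}{(1+\xi)^2}\lr{1-4\xi-\frac{\gamma+1}{\bar L}}\Rcal^*.
\]
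We have $\gamma+1=\log\Gamma+\log(16e)+4\log\sqrt{\bar L}\leq\log\Gamma+4\sqrt{\bar L}$. The factor $(1-4\kappa^2)/(1+\xi)^2$ is positive and lies between $1-4\kappa^2-2\xi$ and $1$. So the right side is at least $\lr{1-4\kappa^2-10\xi-(\log\Gamma)/\bar L}\Rcal^*$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Fix numbers $L_i\geq0$. Label the arms other than $i^*$ by $1,\dots,K-1$ so that $L_1\leq\dots\leq L_{K-1}$, and take $Z$ and $\tau_k$ from Lemma~\ref{lem:thresholds}. Write $\bar w_{t,k}=\E w_{t,k}$, so that $\sum_t\bar w_{t,k}=\bar N_k$. We split the rounds of arm $k$ at $\tau_k$.

\paragraph{Early rounds.}
At round $t$ the arms with $\tau_k\geq t$ form an initial segment $\{1,\dots,q_t\}$. Since $\bar w_t$ is a probability vector, $\sum_{k\leq q_t}\sqrt{\bar w_{t,k}}\leq\sqrt{q_t}\leq\sum_{k\leq q_t}k^{-1/2}$. Hence
\[
\sum_k\sum_{t\leq\tau_k}\sqrt{\frac{\bar w_{t,k}}t}\leq\sum_k\sum_{t\leq\tau_k}\frac1{\sqrt{kt}}\leq2\sum_k\sqrt{\frac{\tau_k}k}\leq\frac6e\sqrt{TZ}.
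\]

\paragraph{Late rounds.}
Lemma~\ref{lem:thresholds} gives $\log(T/\tau_k)\leq(\sqrt{L_k}+\sqrt2)^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{\tau_k<t\leq T}\sqrt{\frac{\bar w_{t,k}}t}\leq\sqrt{\bar N_k\lr{1+\log\frac T{\tau_k}}}\leq\sqrt{\bar N_k}\lr{\sqrt{L_k}+\sqrt3}.
\]

\paragraph{Combining the bounds.}
Since $1/\sqrt t\leq2d_t$, Lemma~\ref{lem:sums}(d) gives $\sum_t\bar w_{t,k}/\sqrt t\leq2\sqrt{\bar N_k}$. Thus \eqref{eq:cond} implies the hypothesis of Lemma~\ref{lem:sb} with $\alpha_0=B$, $\alpha_1=\frac74B+2B'$ and $\alpha_2=\frac94B$, because $\sqrt3\leq\frac74$ and $\frac6e\leq\frac94$. We have $\alpha_1+\alpha_2=4B+2B'\geq1$, and the lemma gives the theorem. \hfill$\blacksquare$

\end{document}
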